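\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{{\rm T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the triangulation of causal models\\ across heterogeneous studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
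Different studies, or different individuals, need not share a causal explanation. We give each study its own Gaussian mechanism, drawn from an unknown population, and ask what can be learned about the prevalence of a causal model, that is, the proportion of mechanisms obeying it. There may be infinitely many mechanisms, with no common causal ordering, and those outside the model need not be sparse. The main result is a necessary and sufficient condition for prevalence to be estimable at a given resolution. The condition is explicit in the signal strength and the study sizes, which may be arbitrarily unequal. For models with at most $k$ direct causes per variable, it applies once every study has $2k+3$ observations, however many variables there are. This number cannot be reduced. A second sharp threshold lies at $k+2$ observations per study. From that point on, prevalences are identified, and there is a confidence set of causal models with finite-sample coverage that eventually discards every absent model. Below it, a population in which almost every mechanism obeys a model can generate exactly the same data distribution as one in which almost none does.

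\bigskip
\noindent\emph{Some key words:} confidence sets of causal models; deconvolution; heterogeneity; identifiability; mixtures of causal models; prevalence; triangulation.
\end{abstract}

\section{Introduction}\label{secIntro}

When several causal explanations fit the data, the evidence is better conveyed by listing them than by choosing one. \citet{EB2026} studied such confidence sets for Gaussian directed acyclic graphs and related their contents to the local geometry of \citet{Evans2020}. In a single study of size $m$, an erroneous model having contact of order $c$ with the true one survives unless the effects are at least of order $m^{-1/(2c)}$.

They raised two further questions. The first concerns populations whose members follow different causal mechanisms. One would like the confidence set to contain every model in operation, but a likelihood-ratio assessment of the pooled sample can reject such a model. The second concerns triangulation, the combination of causal evidence over many studies. They left open how to do this formally when the studies differ in size.

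The two questions have a common form. There are $n$ studies of the same $d$ variables, where a study may be a single individual observed several times. Study $s$ supplies $m_s$ observations from its own Gaussian mechanism, and the mechanisms are drawn from an unknown distribution $Q$. The importance of a causal model is its prevalence, the probability that $Q$ assigns to it. A small study says almost nothing about its own graph, and when $m_s<d$ its sample covariance matrix is singular. If all studies are that small, $Q$ is not even identified.

We show that the prevalences of sparse causal models can nevertheless be learned, and we determine how well. Suppose that the mechanisms differ from independence by order $a$, and that those obeying a model are to be told apart from those at distance more than $\delta$ from it. This is possible if and only if
\begin{equation}\label{eqCriterion}
\cI_n(B):=\sum_{s=1}^n\Bigl(1+\frac{1}{a^2+m_s a\delta}\Bigr)^{-Ba/\delta}\longrightarrow\infty\qquad\text{for every }B>0 .
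\end{equation}
The result holds for graphs with at most $k$ parents per vertex, provided that each study has at least $2k+3$ observations. Identification alone needs $k+2$. Both numbers are sharp and neither grows with $d$. Taking $\delta\asymp a^c$ in \eqref{eqCriterion} gives the counterpart, for heterogeneous studies, of the rate $m^{-1/(2c)}$.

\section{Related literature and contributions}\label{secLit}

Finite mixtures of directed graphical models were considered by \citet{Thiesson1998}, \citet{Saeed2020} and \citet{Mazaheri2023}, among others, and the analysis of \citet{EB2026} concerns two or three components. \citet{Guo2023} and \citet{Thompson2026} allow a continuum of mechanisms across groups, but with a common graph. \citet{Wang2023} construct confidence sets of causal orderings in a homogeneous population. \citet{Bhattacharya2026} use triangulation in a different sense, combining several identification strategies for one causal effect.

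Replication within groups is a known route to identification. \citet{VS2019} showed that $2K-1$ observations per group identify any mixture of $K$ distributions, a requirement that diverges with $K$. In a single regression with random coefficients, distributions of effects can be recovered from short panels when there are more observations than coefficients \citep{AB2012}. One step of our Lemma \ref{lemPeel} is an argument of that kind. The additional difficulty here is to separate the studies that obey the graph from an arbitrary remainder.

On rates, the closest work has one unknown scalar per group. \citet{Jin2008} and \citet{CV2019} estimate the proportion of zero normal means by Fourier methods. \citet{Vinayak2019} obtain a rate $(m\log n)^{-1/2}$ for populations of binomial parameters, and \citet{LK2026} treat unequal numbers of binomial trials through an effective sample size for each polynomial degree. That proportions of this kind admit only one-sided inference is an instance of the phenomenon described by \citet{Donoho1988}.

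Several of our tools are borrowed. These are lower bounds by moment matching \citep{LNS1999}, localisation by a pilot estimate \citep{HJW2018}, and the determinantal differential operator on symmetric matrices \citep{FK1994}. Recovery of sparse matrices or triangular factors from a few matrix--vector products is familiar in numerical analysis \citep{CPR1974,SO2024}, and Lemma \ref{lemSketch} is in that tradition.

A causal model imposes many non-linear constraints at once, and the scalar theory does not say whether their joint prevalence is accessible when $Q$ is unidentified. The contributions of this paper are criterion \eqref{eqCriterion} for that joint prevalence (Theorem \ref{thmMain}) and the two thresholds (Theorems \ref{thmIdent} and \ref{thmSecond}). We know of no earlier version of these results. Proofs are in the appendices.

\section{Some initial insights from two observations}\label{secInsight}

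Take $d=3$ and consider the sink $Y^1\to Y^2\leftarrow Y^3$, defined by $\Sigma_{13}=0$. A covariance matrix computed from the pooled data is a poor guide to its prevalence. If $\Sigma_{13}=\pm1/4$ in equal proportions, the average covariance matrix obeys the model although no study does.

Replication helps through the identity
\begin{equation}\label{eqCosh}
\EE\cosh\{(2w)^{1/2}X\}=e^{w\sigma^2},\qquad X\sim N(0,\sigma^2),\quad w\in\mathbb{C}.
\end{equation}
Let $Y_1$ and $Y_2$ come from the same study. The variables $X=(Y_1^1+Y_1^3)/2$ and $X'=(Y_2^1-Y_2^3)/2$ are independent given the mechanism, and their variances differ by $\Sigma_{13}$. Hence
\[
\cosh\{(2i\lambda)^{1/2}X\}\,\cosh\{(-2i\lambda)^{1/2}X'\}
\]
is unbiased for $\exp(i\lambda\Sigma_{13})$. Averaging over studies estimates the characteristic function of $\Sigma_{13}$, which determines the atom at zero. The variance grows exponentially in $\lambda$, so that $n$ small studies reach frequencies of order $\log n$.

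The chain $Y^1\to Y^2\to Y^3$ behaves quite differently, although it is tangent to the sink at independence. We shall see that, with two observations per study, a prevalence of $99\%$ for the chain can be exactly confounded with a prevalence of $1\%$.

In general, $m$ observations give access to $\exp\{i\tr(A\Sigma)\}$ when $A$ has rank at most $m$. Each constraint of a graph can be examined in this way on a small margin. The separate prevalences of the constraints do not, however, determine how often they hold together. The task is to examine all of them at once with matrices of low rank.

\section{Identification and construction of confidence sets}\label{secIdent}

\subsection{Notation and definitions}

Symmetric matrices carry the inner product $\langle A,B\rangle=\tr(AB)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and for the total variation norm of a measure. For a directed acyclic graph $G$ on $d\geq2$ vertices, $M_G$ is the set of covariance matrices generated by
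\[
Y^v=\beta_v^\T Y^{{\rm par}(v)}+\omega_v^{1/2}\varepsilon_v\qquad(v=1,\ldots,d),
\]
where the $\varepsilon_v$ are independent standard normal variables and $\omega_v>0$. The pairs $(\beta_v,\omega_v)$ are variation-independent coordinates on $M_G$ \citep{CW1993}. The in-degree of $G$ is the largest number of parents of a vertex. Let $\cD_k$ be the union of the sets $M_G$ over all graphs of in-degree at most $k$, under all orderings. The number of children of a vertex is unrestricted.

A \emph{population} is a probability measure $Q$ on the positive definite matrices. Unobserved matrices $\Sigma_1,\ldots,\Sigma_n$ are drawn independently from $Q$. Given these, study $s$ supplies $m_s$ independent $N(0,\Sigma_s)$ observations, the sizes being non-random. The data from a study of size $m$ have law
\[
\cL_m(Q)=\int N(0,\Sigma)^{\otimes m}\,Q(d\Sigma).
\]
Unknown study-specific means can be removed by orthogonal contrasts, at the cost of one observation per study.

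\begin{definition}
A \emph{causal hypothesis of order $k$} is a set $H\subseteq\cD_k$ that is closed in the positive definite cone. Its \emph{prevalence} is $Q(H)$.
\end{definition}

The main example is $H=M_G$. Unions of models, and submodels in which an effect is at least some given value, are also covered.

\subsection{The number of observations needed per study}

\begin{theorem}\label{thmIdent}
Let $k\geq0$ and $m\geq1$.
\begin{enumerate}
\item[(i)] If $m\geq\min(d,k+2)$, any two populations with $\cL_m(Q)=\cL_m(Q')$ agree on every Borel subset of $\cD_k$.
\item[(ii)] If $m<\min(d,k+2)$, there is a graph $G$ of in-degree at most $k$ with the following property. For every $\epsilon>0$, there are compactly supported populations such that
\[
\cL_m(Q)=\cL_m(Q'),\qquad Q(M_G)>1-\epsilon,\qquad Q'(M_G)<\epsilon .
\]
\end{enumerate}
\end{theorem}

Part (i) requires no faithfulness, moment or eigenvalue conditions, and places no restriction on the part of the population outside $\cD_k$. It identifies the prevalence of each sparse Markov equivalence class, and the joint distribution of the coefficients among the studies obeying any given sparse graph. The proof of (ii) also settles the case of a single constraint: the prevalence of $Y^1\perp Y^2\mid Y^S$ is identified if and only if $m\geq|S|+2$.

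\subsection{A confidence set for the models in operation}

Fix $m\leq\min_s m_s$, and let the $m\times d$ matrix $Y_{(s)}$ hold the first $m$ observations of study $s$. For $T\in\RR^{d\times m}$ put
\[
\hat\varphi(T)=\frac1n\sum_{s=1}^n e^{i\tr(Y_{(s)}T)},\qquad
\varphi_Q(T)=\int e^{-\tr(T^\T\Sigma T)/2}\,Q(d\Sigma).
\]
With $\|\cdot\|_2$ the $L^2$ norm under a standard Gaussian law for $T$, define
\[
\bar\theta_n(H)=\sup\bigl\{Q'(H):\ n\|\hat\varphi-\varphi_{Q'}\|_2^2\leq1/\alpha\bigr\},
\]
the supremum of the empty set being zero.

\begin{proposition}\label{propCS}
For every $n$ and $Q$, with probability at least $1-\alpha$, $Q(H)\leq\bar\theta_n(H)$ simultaneously for all $H$. Suppose further that $H$ is a causal hypothesis of order $k$, and that either $m\geq\min(d,k+2)$ or $Q$ has finite support. Then $\bar\theta_n(H)\leq Q(H)+o_p(1)$ as $n\to\infty$.
\end{proposition}

Thus $\mathcal M=\{G:\bar\theta_n(M_G)\geq\theta\}$ contains every model of prevalence at least $\theta$ with probability at least $1-\alpha$. It eventually excludes every other model of in-degree at most $k$. The case of finite support covers the mixtures of \citet{EB2026}, with one observation per individual and no knowledge of the number of components.

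\section{Triangulation at the borderline of detectability}\label{secRates}

\subsection{Resolution of a causal hypothesis}

Let $\cK_a$ be the set of symmetric matrices with eigenvalues in $[e^{-a},e^{a}]$. A fixed $a$ is an ordinary boundedness condition, while $a\to0$ gives weak signals of strength $a$. Let $H^\delta$ be the set of matrices within distance $\delta$ of some point of $H$. In this section $d$ and $k$ are fixed. The quantities $a$, $\delta$ and $m_1,\ldots,m_n$ may all depend on $n$, subject to
\begin{equation}\label{eqRange}
0<a\leq\bar a,\qquad 0<\delta\leq\min(a,1)/8
\end{equation}
for some constant $\bar a$.

\begin{definition}\label{defResolve}
A hypothesis $H$ is \emph{resolved at scale $\delta$} if, for every $\eta>0$, there are statistics $\hat\theta_n$, possibly randomised, such that
\[
\inf_{Q:\,Q(\cK_a)=1}\pr_Q\bigl\{Q(H)-\eta\leq\hat\theta_n\leq Q(H^\delta)+\eta\bigr\}\to1 .
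\]
\end{definition}

Such a statistic counts every mechanism in $H$ and none that is further than $\delta$ from it. Retaining the models with $\hat\theta_n\geq\theta-\eta$ therefore keeps, with probability tending to one, those with $Q(M_G)\geq\theta$, and removes those with $Q(M_G^\delta)<\theta-2\eta$.

\subsection{Combining studies of different sizes}

\begin{theorem}\label{thmMain}
Assume \eqref{eqRange} and let $\cI_n$ be as in \eqref{eqCriterion}.
\begin{enumerate}
\item[(i)] Suppose that $m_s\geq\min(d,2k+3)$ for all $s$, and let $H$ be a causal hypothesis of order $k$. For each $\eta>0$ there are a constant $B=B(d,k,\bar a,\eta)$ and statistics $\hat\theta_n$ such that, for every $n$ and every population on $\cK_a$,
\[
\pr_Q\bigl\{Q(H)-\eta\leq\hat\theta_n\leq Q(H^\delta)+\eta\bigr\}\geq1-B/\cI_n(B).
\]
\item[(ii)] Let the study sizes be arbitrary, let $G$ be any graph with a missing edge, and suppose that \eqref{eqCriterion} fails. For each $\epsilon>0$ there is a $\theta>0$ with the following property. For infinitely many $n$, there are populations $Q_0$ and $Q_1$ on $\cK_a$ with
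\[
Q_0(M_G)\geq\theta,\qquad Q_1(M_G^\delta)=0,
\]
under which the laws of the complete data are within $\epsilon$ in total variation.
\end{enumerate}
In particular, when every $m_s\geq\min(d,2k+3)$, the model of an incomplete graph of in-degree at most $k$ is resolved at scale $\delta$ if and only if \eqref{eqCriterion} holds.
\end{theorem}

Part (ii) constrains every confidence set. A procedure that retains models of prevalence $\theta$ with probability $1-\alpha$ must retain $G$ under $Q_1$ with probability at least $1-\alpha-\epsilon$, although no study is then within $\delta$ of $G$.

The statistic in (i) is a weighted average of one summary per study, the weights being the summands of $\cI_n(B)$. They are not proportional to sample size. A study with $m_s\delta^2\gg1$ has weight close to one, however large it is, because it reveals only one draw from $Q$.

At signal strength $a$, two models having contact of order $c$ are of order $a^c$ apart. For instance, $c=2$ for the sink and the chain of \S\ref{secInsight} \citep[Example 2.4]{Evans2020}. The scales $\delta\asymp a^c$ are therefore of particular interest.

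\begin{corollary}\label{corRates}
Let all studies have size $m\geq\min(d,2k+3)$, and let $G$ be incomplete with in-degree at most $k$. In each case below, the stated condition is necessary and sufficient for $M_G$ to be resolved at scale $\delta$.
\begin{enumerate}
\item[(i)] For fixed $a$: $\ \delta\gg\min\{(\log n)^{-1},(m\log n)^{-1/2}\}$.
\item[(ii)] For $\delta\asymp a^c$ and $ma^{c+1}\gtrsim1$: $\ a\gg(m\log n)^{-1/(2c)}$.
\item[(iii)] For $\delta\asymp a^c$, $a\to0$ and fixed $m$: $\ \log(1/a)=o(\log n)$ if $c=1$, and $a\gg(\log\log n/\log n)^{1/(c-1)}$ if $c>1$.
\end{enumerate}
\end{corollary}

Case (ii) is the single-study rate with effective sample size $m\log n$, where homogeneous studies would give $mn$.

The next result shows that $2k+3$ is a second threshold, distinct from that of identification.

\begin{theorem}\label{thmSecond}
Let $d\geq2k+3$, let $a$ be fixed and let $m_s\leq2k+2$ for all $s$. There is a graph of in-degree $k$ whose model is not resolved at any scale
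\[
\delta=o\bigl\{(\log n)^{-(2k+2)/(2k+3)}\bigr\}.
\]
\end{theorem}

With $2k+3$ observations per study, the same model is resolved at every scale $\delta\gg1/\log n$, and no larger fixed study size improves on this.

\section{Concluding discussion}\label{secDiscuss}

For causal models of in-degree $k$ in many variables there are three regimes. With at most $k+1$ observations per study, prevalence can be undetermined however many studies are available. With $k+2$ to $2k+2$, it is identified, but the best resolution can be out of reach. From $2k+3$ onwards, \eqref{eqCriterion} describes exactly what is achievable.

The logarithmic dependence on $n$ is the price of guarantees that hold for every population. It suggests that fine distinctions, such as the orientation of weak edges, are better pursued by enlarging studies than by multiplying them. Particular populations may of course be easier than the worst case.

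Some limitations should be noted. The thresholds are free of $d$, but the constant $B$ is not, and the constructions are not designed for efficient computation. The thresholds are sharp over graphs of a given in-degree, and individual graphs may need fewer observations, as the sink does. We have not determined the exact resolution in the intermediate regime. Finally, the formulation covers Gaussian studies of the same variables, with sizes unrelated to their mechanisms. Triangulation across different kinds of design raises further issues.

\appendix

\section{Proofs for Section \ref{secIdent}}

\subsection{Preliminary lemmas}

A finite complex measure $\mu$ on the positive semi-definite matrices is called \emph{$m$-null} if $\cL_m(\mu)=0$. Such a measure has total mass zero. We write $\Delta_x$ for the unit mass at $x$, and subscripts $\pm$ for positive and negative parts.

\begin{lemma}\label{lemProj}
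A measure $\mu$ is $m$-null if and only if, for every $T\in\RR^{d\times m}$, its image under $\Sigma\mapsto T^\T\Sigma T$ is zero.
\end{lemma}

\begin{proof}
The Fourier transform of $\cL_m(\mu)$ at $T$ is $\int\exp\{-\tr(T^\T\Sigma T)/2\}\,d\mu$, which gives sufficiency. For necessity, replace $T$ by $TB^{1/2}$ with $B$ positive definite. The result is the Laplace transform of the image at $B/2$, and these values determine the image.
\end{proof}

\begin{lemma}\label{lemBlock}
Let $\nu$ be a $2$-null measure on matrices $\Gamma$ indexed by $\{v\}\cup R$. Then its restriction to $Z=\{\Gamma_{vR}=0\}$ is $2$-null.
\end{lemma}

\begin{proof}
By Lemma \ref{lemProj}, $\int\exp(it_1^\T\Gamma t_2)\,d\nu=0$ for all real vectors $t_1,t_2$. Take $t_1=(s,x)$ and $t_2=(\xi/s,z)$, where the first coordinate corresponds to $v$. Then
\[
t_1^\T\Gamma t_2=\xi\Gamma_{vv}+x^\T\Gamma_{RR}z+s\,\Gamma_{vR}z+(\xi/s)\Gamma_{vR}x .
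\]
Average over $s\in[N,2N]$ and let $N\to\infty$. By dominated convergence,
\begin{equation}\label{eqBlock}
\int_{\{\Gamma_{vR}z=0\}}\exp(i\xi\Gamma_{vv}+ix^\T\Gamma_{RR}z)\,d\nu=0 .
\end{equation}
By Fubini's theorem, for Lebesgue-almost every $z$ the domain differs from $Z$ by a $|\nu|$-null set. By continuity, \eqref{eqBlock} holds with domain $Z$ for all $\xi$, $x$ and $z$.

Fix $\xi$ and $T\in\RR^{|R|\times2}$. Let $\nu'$ be the image of $e^{i\xi\Gamma_{vv}}1_Z\nu$ under $\Gamma\mapsto T^\T\Gamma_{RR}T$. Every indefinite symmetric $2\times2$ matrix has the form $(x'z'^\T+z'x'^\T)/2$. Taking $x=Tx'$ and $z=Tz'$ shows that the Fourier transform of $\nu'$ vanishes at every such matrix.

Now let $A$ be any symmetric $2\times 2$ matrix with distinct eigenvalues. Since $\tr X\geq0$ on the support of $\nu'$, the function
\[
\zeta\mapsto\int\exp(i\langle A+\zeta I,X\rangle)\,\nu'(dX)
\]
is holomorphic in the upper half-plane and continuous up to the real axis. It vanishes on the real interval where $A+\zeta I$ is indefinite, and hence everywhere, by Schwarz reflection. Setting $\zeta=0$ and using the density of such $A$ gives $\nu'=0$.

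As $\xi$ was arbitrary, the image of $1_Z\nu$ under $\Gamma\mapsto(\Gamma_{vv},T^\T\Gamma_{RR}T)$ is zero. If $\tilde T$ is obtained by adding a row for $v$ to $T$, then on $Z$ the matrix $\tilde T^\T\Gamma\tilde T$ is a function of this pair. Lemma \ref{lemProj} completes the proof.
\end{proof}

Let $\cS$ be the set of positive semi-definite matrices whose principal submatrices of order at most $k+1$ are non-singular.

\begin{lemma}\label{lemPeel}
Let $m\geq k+2$ and let $\mu$ be an $m$-null measure on $\cS$. Partition the variables as $\{v\}\cup P\cup R$ with $|P|\leq k$. Let $\Gamma$ be the conditional covariance matrix of $\{v\}\cup R$ given $P$, let $\beta$ be the coefficients in the regression of $v$ on $P$, and put $\omega=\Gamma_{vv}$ and $Z=\{\Gamma_{vR}=0\}$. For every bounded measurable $g$, the image of $g(\beta,\omega)1_Z\mu$ under deletion of variable $v$ is $m$-null.
\end{lemma}

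\begin{proof}
Write $Y^P$ for the columns of the $m\times d$ data matrix indexed by $P$. They are almost surely linearly independent. Choose an orthogonal matrix $O$, measurably in $Y^P$, whose last two rows are orthogonal to these columns. Let $X_1,X_2$ be the last two rows of $OY^{\{v\}\cup R}$, and let $W$ consist of its other rows together with $Y^P$. Then $(W,X_1,X_2)$ is equivalent to the data. Under each $\Sigma$ its three parts are independent, with $X_1,X_2\sim N(0,\Gamma)$.

Consequently, a measure $\mu$ on $\cS$ is $m$-null if and only if, for every bounded measurable $h$, the image of $\EE_\Sigma\{h(W)\}\mu(d\Sigma)$ under $\Sigma\mapsto\Gamma$ is $2$-null. By Lemma \ref{lemBlock} this property survives restriction to $Z$. Thus $1_Z\mu$ is $m$-null.

On $Z$ we have $Y^v=Y^P\beta+\omega^{1/2}\varepsilon$, where $\varepsilon$ is standard normal in $\RR^m$ and independent of $Y^{P\cup R}$. Fix $\xi\in\RR^{|P|}$ and $s\geq s_0>0$. Let $E$ be the event that $\xi^\T\{(Y^P)^\T Y^P\}^{-1}\xi\leq s_0$. On $E$ there is a vector $\zeta=\zeta(Y^P)$ with $(Y^P)^\T\zeta=\xi$ and $\|\zeta\|^2=s$: add a multiple of the last row of $O$ to the solution of least norm. For bounded $h=h(Y^{P\cup R})$,
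\[
0=\int_Z\EE_\Sigma\{h1_E\exp(i\zeta^\T Y^v)\}\,d\mu=\int_Z e^{i\xi^\T\beta-s\omega/2}\,\EE_\Sigma(h1_E)\,d\mu .
\]
The right side is analytic in $s>0$, so it vanishes for all $s>0$. Letting $s_0\to\infty$ removes $1_E$. By uniqueness of Fourier--Laplace transforms, the image of $\EE_\Sigma(h)1_Z\mu$ under $\Sigma\mapsto(\beta,\omega)$ is zero. Hence $\int_Z g(\beta,\omega)\EE_\Sigma(h)\,d\mu=0$ for all $h$, which is the assertion.
\end{proof}

For the converse results we use the coordinates $K=\Sigma^{-1}$. Let $\partial$ be the matrix of operators $\tfrac12(1+1_{i=j})\,\partial/\partial K_{ij}$, so that $\det(\partial)e^{\langle A,K\rangle}=\det(A)e^{\langle A,K\rangle}$. Put $w(K)=(\det K)^{-m/2}$.

\begin{lemma}\label{lemDet}
Let $m<d$, and let $f(K)$ be integrable with compact support in the positive definite cone. If the distribution $\det(\partial)f$ is a finite measure, then $w\det(\partial)f$ is $m$-null.
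\end{lemma}

\begin{proof}
The density of the data at $y$, multiplied by $w(K)$, is a constant multiple of $\exp(-\langle y^\T y,K\rangle/2)$. This function of $K$ is annihilated by $\det(\partial)$, because $y^\T y$ has rank at most $m$. Integrate by parts.
\end{proof}

\begin{lemma}\label{lemOneSided}
Let $p\geq1$, $\kappa>(p-1)/2$ and $\epsilon>0$. There is a smooth function $g$, compactly supported in the cone of positive definite $p\times p$ matrices, such that $q=\det(\partial)g$ satisfies
\[
\int q_-(X)(\det X)^{-\kappa}dX<\epsilon\int q_+(X)(\det X)^{-\kappa}dX .
\]
\end{lemma}

\begin{proof}
Let $g_1$ increase smoothly from $0$ to $1$ on $[1,2]$, equal $1$ on $[2,N]$, decrease to $0$ on $[N,N+1]$, and vanish elsewhere. Against any negative power of its argument, the ratio of the negative to the positive mass of $g_1'$ tends to zero as $N\to\infty$. This proves the case $p=1$.

For $p>1$ use the coordinates
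\[
X=\begin{pmatrix}s&s\beta^\T\\ s\beta&E+s\beta\beta^\T\end{pmatrix},\qquad \det X=s\det E,\qquad dX=s^{p-1}ds\,d\beta\,dE .
\]
In these coordinates
\begin{equation}\label{eqDetCoord}
\det(\partial_X)=\Bigl(\partial_s+\frac{p-1}{2s}\Bigr)\det(\partial_E)-\frac1{4s^2}\,\partial_\beta^\T\adj(\partial_E)\partial_\beta .
\end{equation}
It suffices to check this on the functions $e^{\langle A,X\rangle}$. Let $A$ have diagonal blocks $A_0,A_1$ and off-diagonal column $b$. Put $\tilde A_0=A_0+2\beta^\T b+\beta^\T A_1\beta$ and $\tilde b=b+A_1\beta$. The operators $\partial_s$, $\partial_E$ and $\partial_\beta\partial_\beta^\T$ multiply the exponential by $\tilde A_0$, $A_1$ and $4s^2\tilde b\tilde b^\T+2sA_1$ respectively. The right side of \eqref{eqDetCoord} therefore multiplies it by $\tilde A_0\det A_1-\tilde b^\T\adj(A_1)\tilde b=\det A$.

Take $g=s^{-(p-1)/2}g_1(s)\phi_\Lambda(\beta)g_2(E)$. Here $g_2$ is supplied by induction, and $\phi_\Lambda$ is a smooth compactly supported probability density dilated by a factor $\Lambda$. After weighting, the first term of \eqref{eqDetCoord} contributes the product measure
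\[
\{s^{(p-1)/2-\kappa}g_1'(s)\,ds\}\,\{\phi_\Lambda(\beta)\,d\beta\}\,\{(\det E)^{-\kappa}\det(\partial_E)g_2\,dE\}.
\]
Its ratio of negative to positive mass can be made arbitrarily small by the choice of $g_1$ and $g_2$, and neither mass depends on $\Lambda$. The second term has weighted norm $O(\Lambda^{-2})$. Take $\Lambda$ large.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem \ref{thmIdent}]
(i) The measure $\mu=Q-Q'$ is $m$-null. If $m\geq d$, Lemma \ref{lemProj} gives $\mu=0$. Otherwise $m\geq k+2$, and we prove more generally that an $m$-null measure on $\cS$ vanishes on $\cD_k$.

Fix $G$ of in-degree at most $k$, labelled so that parents precede children. Apply Lemma \ref{lemPeel} successively for $v=d,d-1,\ldots,1$, with $P={\rm par}(v)$ and $R$ the other predecessors of $v$. On $\cS$ each $\omega_v$ is positive, so the intersection of the successive sets $Z$ is $M_G$. The final measure has total mass zero, that is,
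\[
\int_{M_G}\prod_{v=1}^d g_v(\beta_v,\omega_v)\,d\mu=0
\]
for all bounded measurable $g_1,\ldots,g_d$. Since the $(\beta_v,\omega_v)$ are coordinates on $M_G$, the restriction of $\mu$ to $M_G$ is zero. There are finitely many graphs, so the claim follows.

(ii) We use $m+1\leq d$ variables. Any others are taken to be isolated in $G$ and independent standard normal in every study. Let $S=\{3,\ldots,m+1\}$. Let $G$ be complete on $S$, with $S$ the parent set of both $1$ and $2$. Its in-degree is $m-1\leq k$, and $M_G=\{K_{12}=0\}$. Write $x=K_{12}$, and $z$ for the other coordinates of $K$. Then
\[
\det(\partial)=-\tfrac14\det(\partial_{SS})\,\partial_x^2+D_1\partial_x+D_0,
\]
where $D_0$ and $D_1$ differentiate in $z$ only.

On $\{x=0\}$, replace $K_{SS}$ by its Schur complement
\[
X=K_{SS}-K_{S1}K_{1S}/K_{11}-K_{S2}K_{2S}/K_{22}.
\]
The Jacobian is one, $\partial_{SS}=\partial_X$, and $\det K=K_{11}K_{22}\det X$. Apply Lemma \ref{lemOneSided} with $p=m-1$ and $\kappa=m/2$, and multiply the resulting function by a non-negative bump function of the remaining coordinates. This gives a smooth $g(z)$, compactly supported in $M_G$, such that $q=\det(\partial_{SS})g$ satisfies $\int wq_-\,dz<\epsilon\int wq_+\,dz$ at $x=0$. When $m=1$, $S$ is empty and any non-negative bump function has this property.

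Put $f=2(\tau-|x|)_+\,g(z)$ with $\tau$ small. Then
\[
\det(\partial)f=q(z)\,dz\otimes(\Delta_0-\tfrac12\Delta_\tau-\tfrac12\Delta_{-\tau})+r_\tau,
\]
where $r_\tau$ is absolutely continuous with norm $O(\tau)$. By Lemma \ref{lemDet}, $\mu=w\det(\partial)f$ is $m$-null, so $\|\mu_+\|=\|\mu_-\|$. Moreover $\mu_\pm(M_G)=\int wq_\pm\,dz$, and $\|\mu_\pm\|\to\int w|q|\,dz$ as $\tau\to0$. For small $\tau$, the populations $Q=\mu_+/\|\mu_+\|$ and $Q'=\mu_-/\|\mu_-\|$ have the stated properties.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propCS}]
Since $\EE\|\hat\varphi-\varphi_Q\|_2^2\leq1/n$, coverage follows from Markov's inequality. For the second assertion it suffices to show that $\|\varphi_{Q_j}-\varphi_Q\|_2\to0$ implies $\limsup Q_j(H)\leq Q(H)$.

The characteristic functions converge locally in $L^1$, so the laws $\cL_m(Q_j)$ are tight and converge weakly to $\cL_m(Q)$. The $Q_j$ are then tight on the positive semi-definite cone, since the square of variable $v$ is $\Sigma_{vv}$ times an independent $\chi^2_1$ variable. Along any subsequence with weak limit $Q'$, we have $\cL_m(Q')=\cL_m(Q)$ and $\limsup Q_j(H)\leq Q'(\bar H)$, where $\bar H$ is the closure in that cone. It remains to show that $Q'(\bar H)=Q(H)$.

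If $m\geq d$, then $Q'=Q$ by Lemma \ref{lemProj}. If $m\geq k+2$, then $Q'(\cS)=1$. Otherwise some set of at most $k+1$ columns of the data would be linearly dependent with positive probability, which is impossible under $\cL_m(Q)$. The equations defining each $M_G$ are continuous on $\cS$ and there force positive definiteness, so $\bar H\cap\cS=H$. The proof of Theorem \ref{thmIdent}(i) gives $Q'(H)=Q(H)$.

Finally, let $Q$ have finite support $\{\Sigma^{(l)}\}$. By Lemma \ref{lemProj}, $t^\T\Sigma t$ has the same law under $Q$ and $Q'$ for every $t$. For $Q'$-almost every $\Sigma$, the polynomial $\prod_l t^\T(\Sigma-\Sigma^{(l)})t$ therefore vanishes at all rational $t$, so that $\Sigma$ is one of the $\Sigma^{(l)}$. A vector $t$ for which the values $t^\T\Sigma^{(l)}t$ are distinct identifies the weights, whence $Q'=Q$.
\end{proof}

\section{Proofs for Section \ref{secRates}}

\subsection{Preliminary lemmas}

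Put $r=\min(d,2k+3)$ and $\cK=\cK_{\bar a}$. The letter $C$ denotes constants depending only on $d$, $k$, $\bar a$ and, where present, $\eta$. Write $\cI_n(B)=\sum_s e^{-B\psi(m_s)}$, where
\[
\psi(m)=\frac a\delta\log\Bigl(1+\frac1{a^2+ma\delta}\Bigr).
\]
Call a study of size $m$ \emph{large} if $ma\delta\geq1$ and \emph{small} otherwise. For a small study put $\rho=\max\{\min(a,1),(ma\delta)^{1/2}\}\leq1$. With constants depending only on $\bar a$,
\begin{equation}\label{eqPsi}
\psi(m)\asymp\frac1{m\delta^2}\quad\text{(large)},\qquad
\psi(m)\asymp\frac a\delta\log\frac2\rho\quad\text{(small)}.
\end{equation}

We use two classical inequalities for a smooth real $2\pi$-periodic function $g$ \citep[Chapters 5 and 7]{DL1993}. Favard's inequality states that, for $j\geq1$, some trigonometric polynomial of degree at most $L$ is uniformly within $(\pi/2)(L+1)^{-j}\|g^{(j)}\|_\infty$ of $g$. Kolmogorov's inequality states that $\|g'\|_\infty\leq(\pi/2)\|g\|_\infty^{1-1/j}\|g^{(j)}\|_\infty^{1/j}$ for $j\geq2$.

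The first lemma shows that a linear space of low-rank matrices detects departures from all sparse causal models at once.

\begin{lemma}\label{lemSketch}
There is a random orthogonal projection $\Pi$ of the symmetric matrices, whose range consists of matrices of rank at most $r$, with the following property. For each $\eta>0$ there is a $\gamma\in(0,1]$ such that, for every $\Sigma\in\cK$,
\[
\pr\bigl\{\|\Pi(\Sigma-\Sigma')\|\geq\gamma\|\Sigma-\Sigma'\|\ \text{ for all }\Sigma'\in\cD_k\cap\cK\bigr\}\geq1-\eta .
\]
\end{lemma}

\begin{proof}
If $r=d$, take the identity. Otherwise let $U\in\RR^{d\times(k+1)}$ and $t\in\RR^d$ have independent standard normal entries, and let $\Pi$ project onto
\[
\{UV^\T+VU^\T+\xi\,tt^\T:\ V\in\RR^{d\times(k+1)},\ \xi\in\RR\}.
\]
These matrices have rank at most $2k+3$. Taking inner products with them shows that, for symmetric $X$,
\begin{equation}\label{eqPi}
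\|XU\|\leq\|U\|\,\|\Pi X\|,\qquad|t^\T Xt|\leq\|t\|^2\|\Pi X\| .
\end{equation}
By a union bound it suffices to treat one graph $G$, labelled so that parents precede children.

Put $W=\Sigma U$. The rows of $W$ indexed by a set $F$ of size $k+1$ are distributed as $\{(\Sigma^2)_{FF}\}^{1/2}$ times a square standard Gaussian matrix. Hence, with probability at least $1-\eta/2$ and with $C$ uniform over $\Sigma\in\cK$, we have $\|U\|\leq C$, $\|t\|\leq C$ and
\begin{equation}\label{eqRows}
\|x\|\leq C\|x^\T W\|\quad\text{whenever $x$ has at most $k+1$ non-zero entries}.
\end{equation}
On this event we claim that, for all $\Sigma',\Sigma''\in M_G\cap\cK$,
\begin{equation}\label{eqStable}
\|\Sigma'-\Sigma''\|\leq C\tau,\qquad\tau:=\|(\Sigma-\Sigma')U\|+\|(\Sigma-\Sigma'')U\| .
\end{equation}

Let $K'$ and $K''$ be the inverses. Since $K'W-U=K'(\Sigma-\Sigma')U$, and similarly for $K''$, we have $\|(K'-K'')W\|\leq C\tau$. The structural equations give $K'=\sum_v b_v'b_v'^\T$, where $b_v'$ is supported on $\{v\}\cup{\rm par}(v)$. These vectors are bounded, and the $v$th entry $b'_{vv}=(\omega_v')^{-1/2}$ is bounded away from zero. Decompose $K''$ likewise.

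Row $v$ of $K'$ is $\sum_{u\geq v}b'_{uv}b_u'^\T$. Suppose that $\|b_u'-b_u''\|\leq C\tau$ for all $u>v$. Row $v$ of $(K'-K'')W$ then gives $\|(b'_{vv}b_v'-b''_{vv}b_v'')^\T W\|\leq C\tau$, and so $\|b'_{vv}b_v'-b''_{vv}b_v''\|\leq C\tau$ by \eqref{eqRows}. The $v$th entry gives $|b'_{vv}-b''_{vv}|\leq C\tau$, whence $\|b_v'-b_v''\|\leq C\tau$. Downward induction on $v$ proves \eqref{eqStable}.

Given $U$, choose $\Sigma''$ to minimise $\|(\Sigma-\Sigma'')U\|$ over the compact set $M_G\cap\cK$. It does not depend on $t$. For any symmetric $X$, conditioning on all coordinates of $t$ in an eigenbasis except the one with the largest absolute eigenvalue shows that $\pr(|t^\T Xt|<\epsilon\|X\|)=O(\epsilon^{1/2})$, uniformly in $X$. Outside a further event of probability $\eta/2$, we therefore have $\|\Sigma-\Sigma''\|\leq C|t^\T(\Sigma-\Sigma'')t|$. Then, for every $\Sigma'\in M_G\cap\cK$,
\begin{align*}
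\|\Sigma-\Sigma'\|&\leq C|t^\T(\Sigma-\Sigma')t|+C\|\Sigma'-\Sigma''\|\\
&\leq C|t^\T(\Sigma-\Sigma')t|+C\|(\Sigma-\Sigma')U\|,
\end{align*}
by \eqref{eqStable} and the choice of $\Sigma''$. Now apply \eqref{eqPi}.
\end{proof}

\begin{lemma}\label{lemExp}
Let $A$ be symmetric of rank at most $r$, and let $z\in\mathbb C$. There is a statistic $\Phi(z,A)$, based on $m\geq r$ observations and entire in $z$, such that for $\Sigma\in\cK$
\begin{align*}
\EE_\Sigma\Phi&=\exp(z\langle A,\Sigma-I\rangle),\\
\EE_\Sigma|\Phi|^2&\leq|\EE_\Sigma\Phi|^2\exp\bigl\{C\min(|z|\|A\|,\,|z|^2\|A\|^2/m)\bigr\}.
\end{align*}
\end{lemma}

\begin{proof}
Take a spectral decomposition $A=\sum_{j\leq r}\lambda_ju_ju_j^\T$, measurably in $A$. Put $b=\lfloor m/r\rfloor$, label $br$ of the observations as $Y_{jl}$, and set
\[
\Phi=e^{-z\tr A}\prod_{j\leq r}\prod_{l\leq b}\cosh\{(2z\lambda_j/b)^{1/2}u_j^\T Y_{jl}\}.
\]
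The mean follows from \eqref{eqCosh}. Since $2|\cosh(x+iy)|^2=\cosh2x+\cos2y$, the variable in \eqref{eqCosh} has second absolute moment $|e^{w\sigma^2}|^2\cosh(2|w|\sigma^2)$. Multiply over $j$ and $l$, and use $\log\cosh x\leq\min(x,x^2)$ for $x\geq0$.
\end{proof}

\begin{lemma}\label{lemSummary}
Let $H$ be a causal hypothesis of order $k$, and let $m\geq r$ and $0<\eta<1$. There is a real randomised statistic $h$ of $m$ observations such that, for all $\Sigma\in\cK_a$,
\[
1_H(\Sigma)-4\eta\leq\EE_\Sigma h\leq1_{H^\delta}(\Sigma)+4\eta,\qquad\EE_\Sigma h^2\leq Ce^{C\psi(m)} .
\]
\end{lemma}

\begin{proof}
If $H\cap\cK$ is empty, take $h=0$. Otherwise draw $\Pi$ from Lemma \ref{lemSketch}, independently of the data, and define on its range
\[
f(x)=\Bigl\{1-(\gamma\delta)^{-1}\inf_{\Sigma'\in H\cap\cK}\|x-\Pi(\Sigma'-I)\|\Bigr\}_+ .
\]
Write $x_\Sigma=\Pi(\Sigma-I)$. If $\Sigma\in H$, then $f(x_\Sigma)=1$. If $\Sigma\notin H^\delta$, then $f(x_\Sigma)=0$ with probability at least $1-\eta$.

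We next localise $f$ about a pilot value $\tilde\Sigma$. For a small study take $\tilde\Sigma=I$ and $R=Ca$. For a large study take $R=\delta+Cm^{-1/2}$, and let $\tilde\Sigma$ be the mean of $Y_jY_j^\T$ over the first $\lfloor m/2\rfloor$ observations, or $I$ if $m<2r$. In every case $C$ can be chosen so that $R\geq\delta$ and $\pr(\|\tilde\Sigma-\Sigma\|>R)\leq\eta$. At least $\max(r,m/2)$ observations remain unused. The function
\[
\tilde f(x)=f(x)\min\bigl\{1,(2-\|x-x_{\tilde\Sigma}\|/R)_+\bigr\}
\]
takes values in $[0,1]$, has Lipschitz constant at most $2/(\gamma\delta)$, and is supported in a ball of radius $2R$. It agrees with $f$ at $x_\Sigma$ with probability at least $1-\eta$.

Convolve $\tilde f$ with a probability density whose Fourier transform is supported in the ball of radius $\lambda$ and whose first absolute moment is $O(1/\lambda)$. For a suitable $\lambda=C/\delta$, Fourier inversion gives a function $g$ on the range of $\Pi$ such that
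\[
\sup_x\Bigl|\tilde f(x)-\int_{\|A\|\leq\lambda}g(A)e^{i\langle A,x\rangle}dA\Bigr|\leq\eta,\qquad\int|g|\leq C(R/\delta)^{d^2}.
\]
Every $A$ in the integral has rank at most $r$ and satisfies $\langle A,x_\Sigma\rangle=\langle A,\Sigma-I\rangle$. Compute $\Phi$ from the unused observations.

For a large study put $h=\re\int g(A)\Phi(i,A)\,dA$. Given $\Pi$ and $\tilde\Sigma$, its mean is within $\eta$ of $\tilde f(x_\Sigma)$. By Minkowski's inequality, Lemma \ref{lemExp} and \eqref{eqPsi},
\[
(\EE_\Sigma h^2)^{1/2}\leq C\{1+(m\delta^2)^{-1/2}\}^{d^2}e^{C/(m\delta^2)}\leq Ce^{C\psi(m)}.
\]

For a small study, replace $\Phi(i,A)$ in the definition of $h$ by its Taylor polynomial
\[
\sum_{j=0}^L\frac{i^j}{2\pi i}\oint_{|z|=\rho}\frac{\Phi(z,A)}{z^{j+1}}\,dz .
\]
This has mean $\sum_{j\leq L}(iy)^j/j!$, where $y=\langle A,\Sigma-I\rangle$ and $|y|\leq Ca/\delta$. The mean is within $e^{-L}$ of $e^{iy}$ once $L\geq e^2|y|$. Since $\int|g|\leq C(a/\delta)^{d^2}$ and $a/\delta\geq8$, we can choose $L\leq Ca/\delta$ so that the additional bias of $h$ is at most $\eta$.

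Either $\rho\leq a$ or $\rho^2=ma\delta$, so $\min\{\rho/\delta,\rho^2/(m\delta^2)\}\leq a/\delta$. Lemma \ref{lemExp} thus gives $\EE_\Sigma|\Phi(z,A)|^2\leq e^{Ca/\delta}$ on the contour, and
\[
(\EE_\Sigma h^2)^{1/2}\leq C(a/\delta)^{d^2}(L+1)\rho^{-L}e^{Ca/\delta}\leq Ce^{C\psi(m)}.
\]
In both cases $\EE_\Sigma h$ is within $3\eta$ of $\EE f(x_\Sigma)$, which gives the bounds on the mean.
\end{proof}

For the lower bound, fix distinct vertices $u,v$ and put
\[
\Sigma(x)=I+x(e_ue_v^\T+e_ve_u^\T),\qquad x_0=\min(a,1)/4 .
\]
Then $\Sigma(x)\in\cK_a$ for $|x|\leq x_0$.

\begin{lemma}\label{lemApprox}
For every $B>0$ there is a $C_1=C_1(B,\bar a)$ such that the following holds with $L=\lceil C_1a/\delta\rceil$. For every $m$ and every statistic $h$ of $m$ observations with values in $[-1,1]$, the function $F(x)=\EE_{\Sigma(x)}h$ is within $5e^{-B\psi(m)}$ of a polynomial of degree at most $L$, uniformly on $[-x_0,x_0]$.
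\end{lemma}

\begin{proof}
Under $\Sigma(x)$, the variables $(Y^u\pm Y^v)/\sqrt2$ are independent with variances $1\pm x$. A normal density with complex variance $\zeta$, $\re\zeta>0$, has $L^1$ norm $\{1+(\im\zeta/\re\zeta)^2\}^{1/4}$. Hence $F$ is holomorphic in the unit disc, and
\[
|F(z)|\leq\exp\{2m(\im z)^2\}\qquad(|z|\leq1/2).
\]

For a small study, apply Cauchy's estimates on the circle of radius $2x_0/\rho\leq1/2$. There $|F|\leq e^{a/\delta}$, because $\rho^2\geq ma\delta$. The Taylor polynomial of degree $L$ therefore has error at most $(\rho/2)^Le^{a/\delta}$ on $[-x_0,x_0]$.

For a large study put $\tau=1/(ma\delta)\leq1$ and $g(\vartheta)=F(x_0\cos\vartheta)$. On the strip $|\im\vartheta|\leq\tau$ we have $|x_0\cos\vartheta|\leq1/2$ and $|\im(x_0\cos\vartheta)|\leq a\tau/2$. So $|g|\leq M:=e^{1/(m\delta^2)}$ there, and $\|g^{(j)}\|_\infty\leq M(j/\tau)^j$ on the real line. Favard's inequality with $j=\lfloor L\tau/3\rfloor$ gives a trigonometric polynomial of degree at most $L$ with error at most
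\[
5Me^{-L\tau/3}\leq5\exp\{-(C_1/3-1)/(m\delta^2)\}.
\]
When $j=0$, the zero polynomial achieves this bound. Since $g$ is even, the approximant may be taken even, and it is then a polynomial in $x_0\cos\vartheta$.

In both cases the result follows from \eqref{eqPsi} for $C_1$ large enough.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem \ref{thmMain}]
(i) Apply Lemma \ref{lemSummary} to each study, with $\eta/5$ in place of $\eta$ and independent randomisation, to obtain $h_1,\ldots,h_n$. For $B$ at least the constant $C$ of that lemma, put
\[
\hat\theta_n=\cI_n(B)^{-1}\sum_s e^{-B\psi(m_s)}h_s .
\]
Its mean lies between $Q(H)-4\eta/5$ and $Q(H^\delta)+4\eta/5$, and its variance is at most $C/\cI_n(B)$. Chebyshev's inequality gives the result when also $B\geq25C/\eta^2$.

(ii) Choose $B$ and a subsequence along which $\cI_n(B)$ is bounded. Let $u$ and $v$ be non-adjacent in $G$, and let $J=\{x:\delta\leq|x|\leq x_0\}$. Clearly $\Sigma(0)=I\in M_G$.

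We first check that $\Sigma(x)\notin M_G^\delta$ for $x\in J$. There is a set $S$, not containing $u$ or $v$, such that every $\Sigma'\in M_G$ satisfies
\[
\Sigma'_{uv}=\Sigma'_{uS}(\Sigma'_{SS})^{-1}\Sigma'_{Sv}.
\]
Suppose that $\|\Sigma'-\Sigma(x)\|\leq|x|\leq1/4$. The left side is then at least $(1-2^{-1/2})|x|$ in modulus. Since $2\|\Sigma'_{uS}\|^2+2\|\Sigma'_{vS}\|^2\leq x^2$, the right side is at most $x^2/3$ in modulus, a contradiction.

Take $L$ from Lemma \ref{lemApprox}. The even part of a polynomial $p$ of degree at most $L$ is a polynomial in $x^2$ of degree at most $L/2$. The extremal property of Chebyshev polynomials on $[\delta^2,x_0^2]$ gives
\[
|p(0)|\leq\Bigl(\frac{x_0+\delta}{x_0-\delta}\Bigr)^{L/2}\sup_J|p|\leq e^{2L\delta/x_0}\sup_J|p|\leq N\sup_J|p|,
\]
where $N$ depends only on $B$ and $\bar a$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $J$ with $\|\nu\|\leq N$ and $\int p\,d\nu=p(0)$ for all such $p$. The measure $\mu=\Delta_0-\nu$ annihilates these polynomials and, in particular, has total mass zero. Identify $x$ with $\Sigma(x)$. Lemma \ref{lemApprox} then gives
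\[
\|\cL_m(\mu)\|\leq5(1+N)e^{-B\psi(m)}\qquad\text{for every }m .
\]

For $\theta\leq1/(1+N)$ define
\[
Q_0=\theta\mu_++(1-\theta\|\mu_+\|)\Delta_{x_0},\qquad Q_1=\theta\mu_-+(1-\theta\|\mu_-\|)\Delta_{x_0}.
\]
Then $Q_0(M_G)\geq\theta$, $Q_1(M_G^\delta)=0$ and $Q_0-Q_1=\theta\mu$. Summing over studies, the laws of the complete data differ in norm by at most $5\theta(1+N)\cI_n(B)$. Along the subsequence this is below $\epsilon$ for a sufficiently small fixed $\theta$.

For the final assertion, take $\epsilon<1/2$. No statistic then satisfies Definition \ref{defResolve} with $\eta=\theta/3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corRates}]
For equal sizes, \eqref{eqCriterion} is equivalent to $\psi(m)=o(\log n)$. By \eqref{eqPsi}, in the three cases $\psi(m)$ is of order $1/(\delta+m\delta^2)$, $1/(ma^{2c})$ and $a^{1-c}\log(1/a)$ respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmSecond}]
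It suffices to take $d=2k+3$, with any further variables isolated and standard normal, and to give every study $m=2k+2$ observations. Constants may now depend on $a$.

\emph{The graph.} Label the vertices $p_1,\ldots,p_k$, $v_1,\ldots,v_k$ and $u_1,u_2,u_3$. Let $G$ have edges $p_i\to p_j$ for $i<j$, $p_i\to v_j$ for $i\neq j$, and $p_i\to u_j$ for all $i,j$. Its in-degree is $k$. All parent sets are complete, so $M_G$ is the undirected graphical model of its skeleton. Thus $M_G=\{x=0\}$, where $x$ collects the entries of $K$ at non-adjacent pairs. Let $z$ collect the other entries.

Consider the terms in the expansion of $\det(\partial)$ that involve only $x$. The only vertex not adjacent to $p_i$ is $v_i$. The corresponding permutations must therefore exchange $p_i$ with $v_i$ for each $i$, and permute $u_1,u_2,u_3$ without fixed points. The two such permutations have the same sign and give the same monomial. Hence
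\begin{equation}\label{eqLeading}
\det(\partial)=c_0D+D',\qquad D=\partial_{u_1u_2}\partial_{u_2u_3}\partial_{u_1u_3}\prod_{i\leq k}\partial_{p_iv_i}^2,
\end{equation}
where $c_0\neq0$, the factors of $D$ are ordinary partial derivatives, and $D'$ has order at most $d-1$ in $x$.

\emph{An approximately null measure.} Put $\ell=5\delta$. Let $\chi$ be the product measure in $x$ with factor $1_{[0,\ell]}(y)\,dy$ for each pair $u_iu_j$, factor $-\tfrac12(\ell-|y|)_+dy$ for each pair $p_iv_i$, and factor $\Delta_0$ for all other pairs. Then $\|\chi\|\leq\ell^d$. The measure $\nu=D\chi$ is the corresponding product of factors
\[
\Delta_0-\Delta_\ell,\qquad\Delta_0-\tfrac12\Delta_\ell-\tfrac12\Delta_{-\ell},\qquad\Delta_0 .
\]
It has bounded norm and a unit atom at zero, and each of its other atoms has a coordinate of modulus $\ell$.

Let $q(z)$ be a fixed smooth probability density supported sufficiently near the value of $z$ at $K=I$, and put $\mu^0=w\cdot\{q(z)dz\otimes\nu\}$. For large $n$ it is supported in the interior of $\cK_a$, its norm is bounded, and $\mu^0(M_G)$ is bounded below by a positive constant. Near $I$, inversion has Lipschitz constant at most $4$. The part of $\mu^0$ with $x\neq0$ therefore lies outside $M_G^\delta$.

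Let $\phi_\tau$ be a smooth compactly supported probability density in $x$, scaled to width $\tau\leq\delta$. Let $h$ be a bounded real statistic of one study, and put $F(K)=\EE_{K^{-1}}h$ and $\|F\|_\infty=\sup_{\cK_a}|F|$. Apply Lemma \ref{lemDet} to $f=q(z)(\phi_\tau*\chi)(x)$. Since $\int|D'f|\leq C\delta^d\tau^{1-d}$, equation \eqref{eqLeading} gives
\[
\Bigl|\int wF\,q\,(\phi_\tau*\nu)\,dz\,dx\Bigr|\leq C\delta^d\tau^{1-d}\|F\|_\infty .
\]
Removing the convolution with $\phi_\tau$ changes the integral by at most $C\tau\sup\|\nabla(wF)\|$, where the supremum is over a small fixed neighbourhood of $I$.

To bound this gradient, take $K$ in that neighbourhood, a symmetric $E$ of small fixed norm, and $g(\vartheta)=(wF)(K+E\sin\vartheta)$. The function $wF$ is holomorphic where $\re K$ is positive definite, and is bounded there by $\|h\|_\infty(\det\re K)^{-m/2}$. Thus $|g|\leq C\|h\|_\infty$ on $|\im\vartheta|\leq1$. On the real line, $\|g^{(j)}\|_\infty\leq Cj^j\|h\|_\infty$ and $\|g\|_\infty\leq C\|F\|_\infty$. Kolmogorov's inequality gives
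\[
|g'(0)|\leq Cj\|F\|_\infty^{1-1/j}\|h\|_\infty^{1/j}\leq Cj\bigl(\|F\|_\infty+e^{-j}\|h\|_\infty\bigr).
\]
Taking $j=\lceil2\log n\rceil$ and $\tau=\delta(\log n)^{-1/d}$, we obtain
\begin{equation}\label{eqDual}
\Bigl|\int F\,d\mu^0\Bigr|\leq\eta_n\bigl(\|F\|_\infty+n^{-2}\|h\|_\infty\bigr),\qquad\eta_n=C\delta(\log n)^{1-1/d}\to0 .
\end{equation}

\emph{Two indistinguishable populations.} The map $(F,h)\mapsto\int F\,d\mu^0$ is a linear functional on a subspace of $C(\cK_a)\times L^\infty$, dominated by the norm on the right of \eqref{eqDual}. Extend it by the Hahn--Banach theorem. The first component of the extension is a signed measure $\mu^1$ on $\cK_a$ with $\|\mu^1\|\leq\eta_n$, and the bound on the second gives $\|\cL_m(\mu^0-\mu^1)\|\leq\eta_nn^{-2}$. After altering $\mu^1$ by an atom of size at most $\eta_nn^{-2}$, the measure $\mu=\mu^0-\mu^1$ has total mass zero and $\|\cL_m(\mu)\|=o(n^{-2})$.

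Now $\|\mu\|$ is bounded, $\mu_+(M_G)$ is bounded away from zero, and $\mu_-(M_G^\delta)\leq\|\mu^1\|\to0$. For the populations $Q_0=\mu_+/\|\mu_+\|$ and $Q_1=\mu_-/\|\mu_-\|$, it follows that $\liminf Q_0(M_G)>0$ and $Q_1(M_G^\delta)\to0$. The laws of the $n$ studies under $Q_0$ and $Q_1$ differ by $o(1)$ in total variation. Hence $M_G$ is not resolved at scale $\delta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arellano and Bonhomme(2012)]{AB2012}
Arellano, M. and Bonhomme, S. (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Rev. Econ. Stud.} 79, 987--1020.

\bibitem[Bhattacharya et~al.(2026)]{Bhattacharya2026}
Bhattacharya, R., Ocelli, I. and Westling, T. (2026). Robust weighted triangulation of causal effects under model uncertainty. arXiv:2603.01119.

\bibitem[Carpentier and Verzelen(2019)]{CV2019}
Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Ann. Statist.} 47, 93--126.

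\bibitem[Cox and Wermuth(1993)]{CW1993}
Cox, D. R. and Wermuth, N. (1993). Linear dependencies represented by chain graphs. \emph{Statist. Sci.} 8, 204--218.

\bibitem[Curtis et~al.(1974)]{CPR1974}
Curtis, A. R., Powell, M. J. D. and Reid, J. K. (1974). On the estimation of sparse Jacobian matrices. \emph{J. Inst. Math. Appl.} 13, 117--119.

\bibitem[DeVore and Lorentz(1993)]{DL1993}
DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.

\bibitem[Donoho(1988)]{Donoho1988}
Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1390--1420.

\bibitem[Edgar and Battey(2026)]{EB2026}
Edgar, C. and Battey, H. (2026). On inferential equivalence classes of causal models. arXiv:2608.08327.

\bibitem[Evans(2020)]{Evans2020}
Evans, R. J. (2020). Model selection and local geometry. \emph{Ann. Statist.} 48, 3513--3544.

\bibitem[Faraut and Kor\'anyi(1994)]{FK1994}
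Faraut, J. and Kor\'anyi, A. (1994). \emph{Analysis on Symmetric Cones}. Oxford University Press.

\bibitem[Guo et~al.(2023)]{Guo2023}
Guo, S., T\'oth, V., Sch\"olkopf, B. and Husz\'ar, F. (2023). Causal de Finetti: on the identification of invariant causal structure in exchangeable data. \emph{Adv. Neural Inf. Process. Syst.} 36.

\bibitem[Han et~al.(2018)]{HJW2018}
Han, Y., Jiao, J. and Weissman, T. (2018). Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. \emph{Proc. 31st Conf. Learning Theory}.

\bibitem[Jin(2008)]{Jin2008}
Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Statist. Soc. B} 70, 461--493.

\bibitem[Lee and Kennedy(2026)]{LK2026}
Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

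\bibitem[Lepski et~al.(1999)]{LNS1999}
Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Relat. Fields} 113, 221--253.

\bibitem[Mazaheri et~al.(2023)]{Mazaheri2023}
Mazaheri, B., Gordon, S., Rabani, Y. and Schulman, L. (2023). Causal discovery in mixtures of populations. arXiv:2311.07454.

\bibitem[Saeed et~al.(2020)]{Saeed2020}
Saeed, B., Panigrahi, S. and Uhler, C. (2020). Causal structure discovery from distributions arising from mixtures of DAGs. \emph{Proc. 37th Int. Conf. Machine Learning}.

\bibitem[Sch\"afer and Owhadi(2024)]{SO2024}
Sch\"afer, F. and Owhadi, H. (2024). Sparse recovery of elliptic solvers from matrix-vector products. \emph{SIAM J. Sci. Comput.} 46.

\bibitem[Thiesson et~al.(1998)]{Thiesson1998}
Thiesson, B., Meek, C., Chickering, D. M. and Heckerman, D. (1998). Learning mixtures of DAG models. \emph{Proc. 14th Conf. Uncertainty in Artificial Intelligence}.

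\bibitem[Thompson et~al.(2026)]{Thompson2026}
Thompson, R., Wand, M. P. and Baladandayuthapani, V. (2026). Structure learning on clustered data. arXiv:2607.08238.

\bibitem[Vandermeulen and Scott(2019)]{VS2019}
Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. \emph{Ann. Statist.} 47, 2704--2733.

\bibitem[Vinayak et~al.(2019)]{Vinayak2019}
Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. \emph{Proc. 36th Int. Conf. Machine Learning}.

\bibitem[Wang et~al.(2023)]{Wang2023}
Wang, Y. S., Kolar, M. and Drton, M. (2023). Confidence sets for causal orderings. arXiv:2305.14506.

\end{thebibliography}

\end{document}
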